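\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xavg}{x_T^{\mathrm{avg}}}

\title{Two-step Preconditioning Revisited:\\ A Simpler Proof via Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wang and Xu on
preconditioned mini-batch SGD for constrained linear regression.
The known argument shows that every row is short after a Randomized
Hadamard Transform, and then invokes a general convergence theorem.
We replace the first part by the variance of one quadratic form and the
second by completing a square. No bound on the longest row, exponential
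tail inequality or union bound is needed. At the original success
probability, the factor $d\log n$ improves to $d$. The published
statement needs two corrections, and an example shows that both are
unavoidable.
\end{abstract}

\section{Introduction}

Constrained linear regression is the problem
\[
\min_{x\in\W} f(x)=\|Ax-b\|^2,
\]
with a tall matrix $A\in\mathbb{R}^{n\times d}$, a vector
$b\in\mathbb{R}^n$ and a closed convex set $\W$. The method HDpwBatchSGD
of Wang and Xu \cite{WX} preconditions $A$ with a sketch, mixes its rows
with a Randomized Hadamard Transform, and runs $T$ steps of SGD on
uniform batches of size $r$. Their main result (Theorem~3 of the arXiv
version, to which we refer throughout) says that with high probability
\begin{equation}\label{eq:WX}
\E f(\xavg)-f(x^*)\le\frac{3\sqrt2\,D_\W\,\sigma}{\sqrt{rT}},
\qquad \sigma^2=O\Big(d\log n\,\sup_{x\in\W}f(x)\Big).
\end{equation}
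Here $x^*$ is the minimizer and $D_\W$ measures the size of $\W$. The
success probability in their proof is $0.9$.

This paper proves the result from first principles. Table~\ref{tab}
compares the available proofs. Our contributions are the following.
\begin{itemize}
\item We show that the longest row need not be controlled. A scalar
inequality bounds the gradient noise, at all points at once, through the
\emph{average} squared deviation of the squared row norms. The
expectation of this average takes one line to compute.
\item We write each SGD step as an exact proximal step from a randomly
shifted point. This gives the convergence recursion directly.
\item We obtain \eqref{eq:WX} with $4$ in place of $3\sqrt2$, and without
$\log n$ at probability $0.9$. The quantity $D_\W$ must be measured after
preconditioning, and very large batches need an additional $O(1/T)$
term. Without either correction \eqref{eq:WX} is false
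(Remark~\ref{rem:ex}).
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}p{0.19\linewidth}p{0.25\linewidth}p{0.13\linewidth}p{0.33\linewidth}@{}}
\toprule
Proof & Probabilistic tool & Union bound & Analysis of SGD\\
\midrule
Wang and Xu \cite{WX} & Convex Lipschitz concentration \cite{Led}
 & $n$ rows & Lan's theorem \cite{Lan}\\[1ex]
Combining \cite{DM} and \cite{Bub} & Hoeffding's inequality
 & $nd$ entries & Smoothness, convexity, Young's inequality and the
 three-point inequality\\[1ex]
\textbf{This paper} & A variance and Markov's inequality
 & None & Completing a square and the three-point inequality\\
\bottomrule
\end{tabular}
\caption{Ingredients of three proofs of the convergence bound.}\label{tab}
\end{table}

\section{Related Work}

For the Hadamard step, the flattening argument goes back to Ailon and
Chazelle \cite{AC}. Wang and Xu \cite{WX} (see also the journal version
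\cite{WX19}) adapt Tropp's row norm lemma \cite[Lemma~3.3]{Tro}, which
rests on Ledoux's concentration inequality \cite{Led}. That lemma is
still the template in recent work \cite{MG}. The simplest version we know
applies Hoeffding's inequality to every entry and takes a union bound
\cite{DMMS}, \cite[Lemma~70]{DM}. All of these bound a maximum over the
rows. We bound a weighted average, namely a fourth moment of the kind
that Bach and Moulines \cite{BM} assume in their analysis of least
squares SGD. The variance we use is that of Hutchinson's trace estimator
\cite{Hut}. We are not aware of an earlier derivation of the fourth
moment bound from this variance alone. When $n<e^d$, as assumed in
\cite{WX}, Tropp's lemma in its original form would also remove $\log n$.
Our argument needs no relation between $n$ and $d$.

For the optimization step, the standard analysis of smooth constrained
SGD is due to Lan \cite{Lan} and Dekel et al.\ \cite{DGSX}, with a
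compact account in \cite[Section~6.2]{Bub}. Our version for quadratics
combines two classical ideas. The first, from the surrogate functionals
of Daubechies, Defrise and De Mol \cite{DDD}, is that a gradient step for
least squares is a proximal step in a modified metric. The second is the
three-point inequality \cite{CT}, which we use in the form
\eqref{eq:growth} below.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean and spectral norms, and
$\|v\|_G^2=v^\top Gv$. As in \cite{WX}, $A$ has rank $d$ and $n\ge2$ is a
power of two. We take $\W$ to be bounded and to have more than one point,
since otherwise \eqref{eq:WX} says nothing.

\subsection{Randomized Linear Algebra}

The algorithm starts from a sketch $S$ with
$(1-\gamma)\|Ax\|\le\|SAx\|\le(1+\gamma)\|Ax\|$ for all $x$, where
$\gamma<1$ is a constant. This property is part of its specification in
\cite{WX}, and we condition on such an $S$. Let $SA=QR$ be a QR
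decomposition. Since $\|Rx\|=\|SAx\|$, both
\[
L=2\|AR^{-1}\|^2\qquad\text{and}\qquad \mu=2\sigma_{\min}(AR^{-1})^2
\]
lie between the constants $2/(1+\gamma)^2$ and $2/(1-\gamma)^2$.

The Randomized Hadamard Transform is $HD$. Here $H$ is the orthogonal
Walsh--Hadamard matrix, whose entries are $\pm n^{-1/2}$, and $D$ is
diagonal with independent uniform signs. Let $s_j^\top$ be row $j$ of
$\sqrt n\,HD$. Each $s_j$ is uniformly distributed on $\{\pm1\}^n$, and
for every $D$,
\begin{equation}\label{eq:iso}
\frac1n\sum_{j=1}^n s_js_j^\top=I.
\end{equation}

\subsection{Quadratics on Convex Sets}

Let $\Phi(x)$ be $\|x\|_G^2$ plus an affine function, with $G\succeq0$,
and let $v$ minimize $\Phi$ on $\W$. Then
\begin{equation}\label{eq:growth}
\Phi(v)+\|x-v\|_G^2\le\Phi(x)\qquad\text{for all }x\in\W,
\end{equation}
because the right side minus the left side equals
$\langle\nabla\Phi(v),x-v\rangle\ge0$.

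\section{Two-step Preconditioning Mini-batch SGD}

\subsection{Main Idea}

Row $j$ of the transformed problem gives the gradient estimate
\[
g_j(x)=2n\,(HDA)_j^\top\big[(HDA)_jx-(HDb)_j\big]
      =2A^\top s_js_j^\top(Ax-b).
\]
By \eqref{eq:iso}, its average over $j$ is $\nabla f(x)$. Its second
moment is governed by a weighted average of squared row norms $Z_j$, each
of which has mean $k\le d+1$. The weights $a_j$ depend on the iterate and
hence on $D$, which is why one usually passes to $\max_jZ_j$. However,
once $b$ is appended to $A$ as a column, the weights satisfy
$0\le a_j\le Z_j$, and this forces
\[
Z_ja_j\le 2k\,a_j+(Z_j-k)^2 .
\]
The weights average to one, and the last term does not involve the
iterate. So the variance of $Z_j$ is all that we need.

\subsection{Algorithm}

\begin{algorithm}[h]
\caption{HDpwBatchSGD of Wang and Xu \cite{WX}}\label{alg}
\textbf{Input:} $x_0\in\W$, batch size $r$, step size $\eta$, number of
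steps $T$.
\begin{algorithmic}[1]
\State Compute $R$, $HDA$ and $HDb$.
\For{$t=1,\dots,T$}
\State Let $c_t$ be the mean of $g_j(x_{t-1})$ over $r$ fresh independent
uniform indices $j\in\{1,\dots,n\}$.
\State $x_t=\arg\min_{x\in\W}\ \frac12\|R(x-x_{t-1})\|^2+\eta\langle c_t,x\rangle$.
\EndFor
\State \Return $\xavg=\frac1T\sum_{t=1}^Tx_t$.
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg} in terms of
\[
F=\max_{x\in\W}f(x),\qquad \Delta=\|R(x_0-x^*)\|,\qquad
D_\W^2=\max_{x\in\W}\tfrac12\|Rx\|^2-\min_{x\in\W}\tfrac12\|Rx\|^2 .
\]
The \emph{center} of $\W$ is the point $x_c\in\W$ that minimizes
$\|Rx\|$.

\begin{theorem}\label{thm}
Let $0<\delta<1$ and $\sigma^2=8L(d+1)F/\delta$. Run Algorithm~\ref{alg}
from any $x_0\in\W$ with
\[
\eta=\min\Big\{\frac1{2L},\ \frac{\theta D_\W}{\sigma}\sqrt{\frac rT}\Big\},
\]
where $\theta=2$. If $x_0=x_c$, the value $\theta=1/\sqrt2$ is also
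allowed. With probability at least $1-\delta$ over $D$, for all
$r,T\ge1$,
\begin{equation}\label{eq:main}
\E f(\xavg)-f(x^*)\le\frac{2D_\W\sigma}{\sqrt{rT}}
+\max\Big\{\frac{2D_\W\sigma}{\sqrt{rT}},\ \frac{L\Delta^2}{T}\Big\},
\end{equation}
where the expectation is over the batches. If
$r\le\mu\sigma^2T/(4L^2F)$, the right side equals
$4D_\W\sigma/\sqrt{rT}$.
\end{theorem}

The complete proof is in the appendix. The value $\theta=1/\sqrt2$ gives
the step size of \cite{WX} for the batch variance $\sigma^2/r$. That step
size comes from Lan's method \cite{Lan}, which starts at the center.

Since $4<3\sqrt2$, the choice $\delta=1/(10\log_2n)$ gives \eqref{eq:WX}
for all $r\le20(\mu/L)(d+1)T\log_2n$, with a probability that is at least
$0.9$ and tends to one. The choice $\delta=0.1$ gives $\sigma^2=O(dF)$.
For every $r$, the error is at most $\epsilon$ once
\[
T\ge\max\Big\{\frac{16D_\W^2\sigma^2}{r\epsilon^2},\
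\frac{2L\Delta^2}{\epsilon}\Big\}.
\]
With $D_\W$ and $F$ treated as constants, this gives the count
$\Theta(d\log n/(r\epsilon^2))$ of \cite{WX} for all
$r=O(d\log n/\epsilon)$.

\begin{remark}[Both corrections are necessary]\label{rem:ex}
In \cite{WX}, $D_\W$ is defined without $R$ and is then identified in the
proof with the quantity above, and no restriction on $r$ is stated. Take
\[
A=\lambda\begin{pmatrix}I_d\\0\end{pmatrix},\quad
b=\tfrac32\lambda e_1,\quad R=\lambda I_d,\quad
\W=\{ue_1:0\le u\le1\},\quad x_0=0 .
\]
Then $L=2$, $x^*=e_1$, $F=9\lambda^2/4$, and the first coordinate of
every $g_j(0)$ is $-3\lambda^2$. For any $\eta\le1/(2L)$ we get
$x_1=3\eta e_1$ with $3\eta\le3/4$. Hence $\xavg=ue_1$ with
$u\le1-1/(4T)$, and for all $r$ and all random choices,
\[
f(\xavg)-f(x^*)\ge\frac{\lambda^2}{4T}.
\]
If $D_\W$ is defined without $R$, the bound \eqref{eq:WX} is linear in
$\lambda$ and fails as $\lambda\to\infty$. With $R$, it can hold only for
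$r=O(Td\log n)$, and for $\lambda=1$ accuracy $\epsilon$ requires
$T\ge1/(4\epsilon)$. So, up to constant factors, Theorem~\ref{thm} covers
the whole range of $r$ in which the published claims are valid.
\end{remark}

\subsection{Further Consequences}

The following remarks are read off from the appendix. The proof of
Theorem~\ref{thm} does not use them.

\begin{remark}[Other failure probabilities]
Inequality \eqref{eq:sum} is linear in $K$. So if the expectation is also
taken over $D$, Theorem~\ref{thm} holds with $\sigma^2=8L(d+1)F$ and no
exceptional event. For very small $\delta$ one can insert the classical
estimate \cite{DM} instead, because \eqref{eq:noise} also holds with
$K=\max_jZ_j$. For a unit vector $q$, Hoeffding's inequality gives
$\Pr\{\langle s_j,q\rangle^2\ge t\}\le2e^{-t/2}$. Applying it to all $j$
and to an orthonormal basis of the range of $P$ gives
$\max_jZ_j\le2k\ln(2nk/\delta)$ with probability at least $1-\delta$. The
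theorem then holds with $\sigma^2=4L(d+1)F\ln(2n(d+1)/\delta)$.
\end{remark}

\begin{remark}[High precision]
With $c_t=\nabla f(x_{t-1})$, the iteration is the method pwGradient of
\cite{WX}. Then $z=x_{t-1}$ in \eqref{eq:prox}, and
$M\preceq(1-\eta\mu)I$. Iterating \eqref{eq:prox}, and using
$\mu\Delta^2/2\le f(x_0)-f(x^*)$ from \eqref{eq:growth}, gives their
linear rate (their Theorem~6): for $0<\eta\le1/(2L)$,
\[
f(x_t)-f(x^*)\le\frac{(1-\eta\mu)^t}{\eta\mu}\big(f(x_0)-f(x^*)\big).
\]
\end{remark}

\section{Conclusion}

The guarantee for HDpwBatchSGD follows from the variance of a quadratic
form and one completed square. The argument uses only that $H$ is
orthogonal with entries of equal magnitude and that the signs in $D$ are
uniform and four-wise independent.

\appendix
\section{Proof of the Main Theorem}

The substitution $y=Rx$ turns Algorithm~\ref{alg} for $(A,R,\W)$ into the
same algorithm for $(AR^{-1},I,R\W)$. It preserves objective values and
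$L,\mu,F,\Delta,D_\W$. We may therefore assume $R=I$, so that
$L=2\|A\|^2$.

\begin{lemma}\label{lem:noise}
There is a function $K\ge0$ of $D$, with $\E_DK\le4(d+1)$, such that
\begin{equation}\label{eq:noise}
\frac1n\sum_{j=1}^n\|g_j(x)\|^2\le2LKf(x)
\qquad\text{for all }x\in\mathbb{R}^d .
\end{equation}
\end{lemma}

\begin{proof}
Let $P$ be the orthogonal projection onto the span of $b$ and the columns
of $A$, and let $k\le d+1$ be its rank. Put
\[
Z_j=\|Ps_j\|^2,\qquad K=2k+\frac1n\sum_{j=1}^n(Z_j-k)^2 .
\]
We have $Z_j-k=2\sum_{i<l}P_{il}s_{ji}s_{jl}$, and the products
$s_{ji}s_{jl}$ with $i<l$ are orthonormal random variables. So
$\E_D(Z_j-k)^2=4\sum_{i<l}P_{il}^2\le2\|P\|_F^2=2k$, and $\E_DK\le4k$.

Now write $Ax-b=\sqrt{f(x)}\,u$ with $u$ a unit vector in the range of
$P$, and put $a_j=\langle s_j,u\rangle^2\in[0,Z_j]$. Since
$A^\top=A^\top P$,
\[
\|g_j(x)\|^2=4f(x)\,\|A^\top Ps_j\|^2a_j
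\le2Lf(x)\,Z_ja_j
\le2Lf(x)\big(2k\,a_j+(Z_j-k)^2\big).
\]
The last inequality is affine in $a_j$, so we check it at the endpoints.
It is clear at $a_j=0$, and at $a_j=Z_j$ it reduces to
$Z_j^2\le Z_j^2+k^2$. Finally, average over $j$, using
$\frac1n\sum_ja_j=1$ from \eqref{eq:iso}.
\end{proof}

Let $\E_t$ denote expectation over batch $t$, with $D$ and the earlier
batches fixed. The noise $\xi_t=c_t-\nabla f(x_{t-1})$ is a mean of $r$
independent centered copies of $g_j(x_{t-1})$. By Lemma~\ref{lem:noise},
\begin{equation}\label{eq:xi}
\E_t\xi_t=0,\qquad \E_t\|\xi_t\|^2\le 2LKF/r .
\end{equation}

\begin{lemma}\label{lem:step}
If $0<\eta\le1/(2L)$, then
\[
\E_t\Big[2\eta\big(f(x_t)-f(x^*)\big)+\|x_t-x^*\|^2\Big]
\le\|x_{t-1}-x^*\|^2+2\eta^2\,\E_t\|\xi_t\|^2 .
\]
\end{lemma}

\begin{proof}
Put $M=I-2\eta A^\top A$, so that $\frac12I\preceq M\preceq I$, and let
$z=x_{t-1}-\eta M^{-1}\xi_t$. For $h=x-x_{t-1}$ we have
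$f(x)=f(x_{t-1})+\langle\nabla f(x_{t-1}),h\rangle+\|Ah\|^2$. Completing
the square gives
\[
\|h\|^2+2\eta\langle c_t,h\rangle=2\eta f(x)+\|x-z\|_M^2+C,
\]
where $C$ does not depend on $x$. By definition, $x_t$ minimizes the left
side on $\W$. Apply \eqref{eq:growth} with $G=I$ at $x=x^*$, and drop the
term $\|x_t-z\|_M^2\ge0$:
\begin{equation}\label{eq:prox}
2\eta\big(f(x_t)-f(x^*)\big)+\|x_t-x^*\|^2\le\|z-x^*\|_M^2 .
\end{equation}
Since $\E_t\xi_t=0$, the right side has expectation
$\|x_{t-1}-x^*\|_M^2+\eta^2\,\E_t\|\xi_t\|_{M^{-1}}^2$. Now use
$M\preceq I$ and $M^{-1}\preceq2I$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
Fix $D$, take expectations over the batches in Lemma~\ref{lem:step}, and
sum over $t$. By \eqref{eq:xi} and the convexity of $f$,
\begin{equation}\label{eq:sum}
\E f(\xavg)-f(x^*)\le\frac{\Delta^2}{2\eta T}+\frac{\eta}{r}\,2LKF .
\end{equation}
By Markov's inequality, $2LKF\le\sigma^2$ with probability at least
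$1-\delta$. We work on this event.

It remains to insert $\eta$. Applying \eqref{eq:growth} to $\|x\|^2$
gives $\|x-x_c\|^2\le2D_\W^2$ on $\W$. Thus $\Delta^2\le8D_\W^2$ always,
and $\Delta^2\le2D_\W^2$ if $x_0=x_c$. For both choices of $\theta$ we
therefore have $\Delta^2\le4\theta D_\W^2$. With
$X=D_\W\sigma/\sqrt{rT}$,
\[
\frac{\Delta^2}{2\eta T}
=\max\Big\{\frac{L\Delta^2}{T},\ \frac{\Delta^2X}{2\theta D_\W^2}\Big\}
\le\max\Big\{\frac{L\Delta^2}{T},\ 2X\Big\},
\qquad
\frac{\eta\sigma^2}{r}\le\theta X\le2X .
\]
This proves \eqref{eq:main}. Applying \eqref{eq:growth} to $f$ gives
$\Delta^2\le2F/\mu$, so $\Delta^4\le16D_\W^2F/\mu$. Hence
$L\Delta^2/T\le2X$ whenever $r\le\mu\sigma^2T/(4L^2F)$.
\end{proof}

\end{document}
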